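\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.25cm,right=2.25cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Modular remapping for place cells:\\ extensively many Hebbian ring attractors without pinning}
\author{Claude}
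\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place cells are believed to represent position by a bump of activity that slides along a cognitive map. When many maps are stored by Hebb's rule, however, their crosstalk is predicted to pin the bump. Here we prove that extensive Hebbian storage does not force pinning. We keep the Battaglia-Treves network of $N$ binary neurons with circular maps and balanced inhibition, and change only the law of remapping: the cells form modules of prime size between $N^{1/2}$ and $N^{3/5}$, and each map lays out the modules by a random affine rule. The maps remain independent, and a small random sample of cells has asymptotically the same statistics as in the original model.
\newline
At every positive noise level at which a single map supports a stable bump, and for all small enough $\alpha>0$, each of $\alpha N$ maps then holds the bump for a time exponential in $N$. Within each map, on times of order $N$, the displacement of the bump is asymptotically a Brownian motion without drift, plus the integral of any velocity input of order $1/N$ times a constant gain. The diffusion coefficient and the gain are close to those of a network storing one map.
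\newline
Finally, by Szemer\'edi's theorem, we show that with a bounded number of modules no synaptic matrix of bounded norm having the same symmetry can protect extensively many such maps by extensive mean-field energy barriers.
\end{abstract}

\section{Introduction}

A hippocampal place cell fires when the animal is in a particular region of its environment \cite{OKeefe}. In another environment the place fields are rearranged, so that one population of neurons carries many spatial maps, or \emph{charts} \cite{SM}. Continuous-attractor neural networks account for this by summing one Hebbian term per chart \cite{SM,BT}. Such a network has two tasks. It must keep a bump of activity in the chart being retrieved. It must also let the bump move freely within that chart, for otherwise it can neither remember an arbitrary position nor update it from a weak velocity signal.

The first task has been studied at length. Centonze, Treves, Agliari and Barra \cite{CTAB}, whose work is our starting point, analyse the Battaglia-Treves model \cite{BT} with $N$ binary neurons by Guerra's interpolation. Under the replica-symmetry assumption they find that $K=\alpha N$ charts can be retrieved (see \cite{Dense,HFN} for dense interactions and other kernels). They also recall that the continuum of retrievable positions is an idealization, which disorder roughens \cite{TS}. According to the replica computation of Monasson and Rosay \cite{MR}, the other charts create free-energy barriers of order $\sqrt N$ along the retrieved one, so the pinning gets worse as the network grows. A similar selection of isolated states out of a continuous family has been proved for a Gaussian Hopfield model with two patterns \cite{BEN}.

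Several remedies have been proposed, among them homeostatic scaling \cite{RSW}, optimal learning of finitely many positions per chart \cite{BM}, and numerical optimization of corrections to the Hebbian weights \cite{AB}. Brownian motion along a ring of states has been established rigorously for mean-field systems with a single ring \cite{BGP,AN}. We know of no earlier proof, for any learning rule, that a network can carry extensively many charts in all of which the bump moves freely.

We give such a proof, for the unmodified Hebb rule. The idea is to draw the charts so that \emph{one permutation of the neurons rotates all of them at once}, each by its own angle. This permutation is then an exact symmetry of the synaptic matrix, crosstalk included. We obtain it by affine remapping inside modules, a device borrowed from universal hashing \cite{CW}. Our main result, Theorem~\ref{thm:main}, states that at small extensive load every chart is then a drift-free path integrator with exponentially long lifetime. It concerns circular charts, positive noise, zero-mean kernels with finitely many harmonics, and modules of prime size between $N^{1/2}$ and $N^{3/5}$. It makes no claim about fully independent place fields.

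The symmetry itself is elementary, but it implies neither mobility nor storage. Equivalent states can be separated by slow, glassy rearrangements. Moreover, too much symmetry is harmful: Theorem~\ref{thm:nogo} shows that with a bounded number of modules, and in particular for a translation-invariant network, only $o(N)$ affine charts can lie behind extensive mean-field barriers.

The proof of Theorem~\ref{thm:main} uses the representation by hidden \emph{chart cells} of \cite{CTAB}. It draws on local convexity near a memory, as in Bovier and Gayrard \cite{BG}, on the two-scale approach to log-Sobolev inequalities of Bauerschmidt and Bodineau \cite{BB}, and on the corrector method of Kipnis and Varadhan \cite{KV}. The main new steps are a restricted-isometry estimate for the strongly dependent modular charts and an entropy inequality, uniform in $N$, that holds modulo the symmetry.

The paper is organized as follows. Sec.~\ref{sec:model} defines the model and states the main theorem, which is proved in Sec.~\ref{sec:proof}. Sec.~\ref{sec:nogo} treats networks with few modules, and Sec.~\ref{sec:concl} concludes. The random-matrix estimates are proved in App.~\ref{app}.

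\section{The model: from remapping to path integration}\label{sec:model}

\subsection{Cost function, charts and neural dynamics}

Fix a finite nonempty set $\Lambda$ of positive integers and a kernel $\mathcal K(\theta)=\sum_{\ell\in\Lambda}\gamma_\ell\cos\ell\theta$ with $\gamma_\ell>0$. With $d=2|\Lambda|$, put
\[
\eta(\theta)=\big(\sqrt{\gamma_\ell}\cos\ell\theta,\ \sqrt{\gamma_\ell}\sin\ell\theta\big)_{\ell\in\Lambda}\in\R^d .
\]
Then $\eta(\theta)\cdot\eta(\theta')=\mathcal K(\theta-\theta')$ and $\eta(\theta+\psi)=R_\psi\eta(\theta)$, where $R_\psi=e^{\psi\Omega}$ and $\Omega$ is antisymmetric and invertible. In chart $\mu$ the place field of cell $i$ is centred at the angle $\theta_i^\mu$. We write $\eta_i^\mu=\eta(\theta_i^\mu)$ and $\bb\eta_i=(\eta_i^\mu)_{\mu\le K}\in\R^{dK}$.

\begin{definition}(Cost function)
Given a threshold $h\in\R$, the Hamiltonian of $s\in\{0,1\}^N$ is
\[
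H(s)=-\frac12\sum_{i,i'}J_{ii'}s_is_{i'}+h\sum_is_i,\qquad J_{ii'}=\frac1N\sum_{\mu=1}^K\mathcal K(\theta_i^\mu-\theta_{i'}^\mu).
\]
\end{definition}

For $\mathcal K=\cos$ and $h=0$ this is the Hamiltonian of \cite{CTAB}, in its double-sum form, at the balanced value $\lambda=1$ of the inhibition. There all the angles are independent. This is the assumption that we change.

\begin{definition}(Modular remapping)
Let $N=Mn$ with $n$ prime, and label the cells as $i=(a,j)$, where $a\in\{1,\dots,M\}$ is the module and $j\in\Z_n$. Set
\begin{equation}\label{eq:charts}
\theta^\mu_{a,j}=b^\mu_a+\frac{2\pi k_\mu j}{n}\pmod{2\pi}.
\end{equation}
The offsets $b_a^\mu$ are uniform on the circle, the multipliers $k_\mu$ are uniform on $\{1,\dots,n-1\}$, and all of them are independent.
\end{definition}

\begin{remark}
The charts are independent and identically distributed. Cells in distinct modules have independent uniform centres. For two cells in the same module, the difference of the centres is uniform on the nonzero multiples of $2\pi/n$, independently in each chart, so being neighbours in one chart says nothing about the others. Among $r$ cells sampled at random, two share a module with probability at most $r^2/2M$. Hence the centres of $o(\sqrt M)$ random cells, in all $K$ charts together, are within $o(1)$ in total variation of those of \cite{CTAB}.
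\end{remark}

Velocity enters in the usual way \cite{Zhang}, through the derivative of the kernel:
\[
\tilde J_{ii'}=-\frac1N\sum_{\mu=1}^K\mathcal K'(\theta_i^\mu-\theta_{i'}^\mu)=\frac1N\sum_{\mu=1}^K\eta_i^\mu\cdot\Omega\eta_{i'}^\mu .
\]
The same matrix serves all charts, so the input need not know which one is being retrieved.

\begin{definition}(Neural dynamics)
Let $0<\beta<\infty$ and $\sigma(t)=1/(1+e^{-t})$. Each cell is updated at the rings of its own Poisson clock of rate one. If the velocity input currently equals $\epsilon$, an update sets $s_i=1$ with probability
\[
\sigma\Big(\beta\Big[\sum_{i'\ne i}(J_{ii'}+\epsilon\tilde J_{ii'})s_{i'}+\tfrac12J_{ii}-h\Big]\Big),
\]
and $s_i=0$ otherwise. For $\epsilon=0$ this is the heat-bath dynamics of the Gibbs measure $\propto e^{-\beta H}$.
\end{definition}

\subsection{Order parameters, stable bumps and decoded position}

The order parameters are $x_\mu(s)=N^{-1}\sum_i\eta_i^\mu s_i$, which we collect in $\bb x(s)\in\R^{dK}$. Let $f(t)=\ln(1+e^{t-\beta h})$, and let $\avg{\cdot}$ denote the uniform average over $\theta$. A network with one chart is governed by the rotation-invariant potential
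\[
\Phi(x)=\frac\beta2|x|^2-\avg{f(\beta x\cdot\eta(\theta))},\qquad x\in\R^d .
\]

\begin{definition}(Stable bump)
A stable bump is a critical point $\bar x$ of $\Phi$ such that $R_\psi\bar x\neq\bar x$ for $\psi\notin2\pi\Z$, and $\nabla^2\Phi(\bar x)$ is positive semidefinite with null space spanned by $\Omega\bar x$. Its profile is $P(\theta)=f'(\beta\bar x\cdot\eta(\theta))$.
\end{definition}

\begin{definition}(Well, position and cue)
Fix a stable bump, a chart $\mu$ and a small $\alpha>0$ with $K\le\alpha N$, and put $\rho=\alpha^{1/4}$. Let $z^\psi\in\R^{dK}$ have $\mu$-th block $R_\psi\bar x$ and all other blocks zero, and let $\cC_\mu$ be the ring formed by these points. The well of chart $\mu$ is
\[
\cW_\mu=\{s:\ \dist(\bb x(s),\cC_\mu)\le\rho\}.
\]
For $z$ near $\cC_\mu$, let $\Psi_\mu(z)$ be the angle $\psi$ of the nearest point $z^\psi$. The position of the bump at time $t$ is $\psi_t=\Psi_\mu(\bb x(s_t))$, lifted to $\R$ along the trajectory and frozen if the trajectory leaves the well. The cue at $\psi$ is the random state in which the cells are active independently with probabilities $P(\theta_i^\mu-\psi)$.
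\end{definition}

For the cosine kernel, the position is the direction of the population vector $x_\mu$.

\subsection{Free motion of the bump at extensive load}

\begin{theorem}\label{thm:main}
Fix $\mathcal K$, $\beta$, $h$ and a stable bump $\bar x$, and put $D_0=1/(\beta|\Omega\bar x|^2)$. There are $\alpha_0,c,C>0$, depending only on these data, with the following property. Fix $\alpha\in(0,\alpha_0]$ and let $N\to\infty$ with $K\le\alpha N$ and $N^{1/2}\le n\le N^{3/5}$. With probability tending to one, the charts \eqref{eq:charts} belong to a set $\mathcal G_N$ on which the following holds for every chart $\mu\le K$ and for the dynamics started from any cue in that chart.
\begin{enumerate}
\item[(i)] \emph{Retrieval.} Without velocity input, the network stays in $\cW_\mu$ up to time $e^{c\sqrt\alpha N}$, with probability at least $1-e^{-c\sqrt\alpha N}$.
\item[(ii)] \emph{Free diffusion and path integration.} There are numbers $D_\mu$ and $g_\mu$, which may depend on the realization of the charts but not on the cue or the input, with
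\[
|D_\mu-D_0|\le C\alpha^{1/4},\qquad|g_\mu-1|\le C\alpha^{1/8},
\]
and with the following property. Fix $T$ and a bounded measurable $v:[0,T]\to\R$. Let the input vanish up to time $t_0=(\ln N)^2$ and equal $v(t)/N$ at time $t_0+Nt$. Then the Prokhorov distance between the laws, on Skorokhod space, of
\begin{equation}\label{eq:limit}
\big(\psi_{t_0+Nt}-\psi_{t_0}\big)_{t\le T}\qquad\text{and}\qquad\Big(g_\mu\int_0^tv(r)\,dr+\sqrt{2D_\mu}\,B_t\Big)_{t\le T}
\end{equation}
tends to zero, uniformly over $\mathcal G_N$, $\mu$ and the cue. Here $B$ is a standard Brownian motion.
\end{enumerate}
\end{theorem}

\begin{corollary}
Theorem~\ref{thm:main} applies to the Battaglia-Treves network ($\mathcal K=\cos$, $h=0$) for every $\beta>8$. In this case $D_0=1/(\beta\bar r^2)$, where $\bar r$ is the positive solution of $r=\frac12\avg{\cos\theta\,\tanh(\frac12\beta r\cos\theta)}$.
\end{corollary}
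\begin{proof}
Call $F(r)$ the right-hand side. The potential $\Phi$ is radial, with radial derivative $\beta(r-F(r))$. On $[0,\infty)$ the function $F$ is bounded and strictly concave, with $F(0)=0$ and $F'(0)=\beta/8$. So a positive fixed point exists exactly when $\beta>8$. It is then unique and $F'(\bar r)<1$, which makes $(\bar r,0)$ a stable bump.
\end{proof}

\begin{remark}
The bump thus explores its whole chart in a time of order $N$, as it does when only one chart is stored, and an input of order $1/N$ carries it around the ring. The barriers predicted in \cite{MR} for independent remapping correspond instead to times of order $e^{c\sqrt N}$.
\end{remark}

\subsection{Chart cells and the hidden symmetry}\label{sec:sym}

Following \cite{CTAB}, we attach a hidden chart cell $z_\nu\in\R^d$ to each chart and consider the joint weight
\begin{equation}\label{eq:joint}
\exp\Big(-\frac{\beta N}2|z|^2+\beta N\,z\cdot\bb x(s)-\beta h\sum_is_i\Big).
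\end{equation}
Its marginal in $s$ is proportional to $e^{-\beta H(s)}$, and its marginal in $z$ is $e^{-NU(z)}$, where
\[
U(z)=\frac\beta2|z|^2-\frac1N\sum_if(\beta\bb\eta_i\cdot z).
\]
Given $s$, the vector $z$ is Gaussian with mean $\bb x(s)$ and covariance $I/(\beta N)$. Given $z$, the $s_i$ are independent with means $f'(\beta\bb\eta_i\cdot z)$. In particular, the cue at $\psi$ is the law of $s$ given $z=z^\psi$.

\begin{proposition}(Hidden symmetry)\label{prop:sym}
Define $(\tau s)_{a,j}=s_{a,j-1}$ and $(\tau z)_\nu=R_{2\pi k_\nu/n}z_\nu$. Then $\bb x(\tau s)=\tau\bb x(s)$. The map $\tau$ preserves the weight \eqref{eq:joint}, the dynamics with any input, and all the rings and wells. Moreover $\Psi_\mu(\tau z)=\Psi_\mu(z)+2\pi k_\mu/n$.
\end{proposition}
\begin{proof}
By \eqref{eq:charts}, $\eta^\nu_{a,j+1}=R_{2\pi k_\nu/n}\eta^\nu_{a,j}$. All the claims follow, since these rotations are orthogonal and commute with $\Omega$.
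\end{proof}

As $n$ is prime, the powers of $\tau$ shift the position in any given chart by every multiple of $2\pi/n$. We call a function \emph{invariant} if $\tau$ leaves it unchanged. Note that the multipliers must vary: if they were all equal, $J$ would have rank at most $dM$.

\section{Convexity and symmetry techniques for place cells}\label{sec:proof}

We first show that $U$ is uniformly convex across each ring. This confines the network to the well. Combined with the symmetry, it also makes every invariant observable relax in a time of order one. The displacement of the bump is then an additive functional of a rapidly mixing process.

Throughout this section $c,C>0$ depend only on $\mathcal K,\beta,h,\bar x$ and may change from line to line. We take $\alpha=\rho^4$ small in terms of these data, and then $N$ large. We fix $\mu$ and drop it from $\cC$, $\cW$ and $\Psi$; all estimates are uniform in $\mu$.

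\subsection{The landscape around a chart}

All that we need from the random charts is contained in the next statement, proved in App.~\ref{app}.

\begin{proposition}(Crosstalk estimates)\label{prop:rm}
Fix $\alpha,\delta\in(0,1]$ and an integer $m_0$, and let $K,n$ be as in Theorem~\ref{thm:main}. With probability tending to one:
\begin{enumerate}
\item[(a)] for all $\mu\le K$ and $|m|\le m_0$, the vector $N^{-1}\sum_ie^{\ii m\theta_i^\mu}\bb\eta_i$ and the matrix $N^{-1}\sum_ie^{\ii m\theta_i^\mu}\bb\eta_i\bb\eta_i^{\top}$ are within $C\sqrt\alpha$ of their expectations, in Euclidean and operator norm respectively;
\item[(b)] $\|N^{-1}\sum_{i\in I}\bb\eta_i\bb\eta_i^\top\|\le C(\sqrt\delta+\alpha)$ for every set $I$ of at most $\delta N$ cells.
\end{enumerate}
The constant $C$ depends only on the kernel.
\end{proposition}

For a single cell, the angles $\theta_i^1,\dots,\theta_i^K$ are independent and uniform. So (a) with $m=0$, and duality, give
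\begin{equation}\label{eq:norm}
\frac1N\sum_i(\bb\eta_i\cdot z)^2\le C|z|^2,\qquad\Big|\frac1N\sum_iw_i\bb\eta_i\Big|^2\le\frac CN\sum_iw_i^2
\end{equation}
for all $z\in\R^{dK}$ and $w\in\R^N$. Note also that $|\bb\eta_i|^2=NJ_{ii}\le C\alpha N$.

Let $S(\theta)=f''(\beta\bar x\cdot\eta(\theta))$. The functions $P$ and $S$ are smooth, so their Fourier series converge absolutely. Choose $m_0$ so that both absolute tails are at most $\sqrt\alpha$. We define $\mathcal G_N$ as the event of Proposition~\ref{prop:rm} with this $m_0$ and with $\delta=C_1\rho$, where $C_1$ is fixed in the next proof. From now on the charts belong to $\mathcal G_N$.

Let $\dot z^\psi=dz^\psi/d\psi$, a vector of length $|\Omega\bar x|$. Let $Q_\psi$ be the block-diagonal matrix whose $\mu$-th block is $\nabla^2\Phi(R_\psi\bar x)$ and whose other blocks equal $\bar Q=\beta I-\beta^2\avg S\avg{\eta\eta^\top}$.

\begin{proposition}(Transverse convexity)\label{prop:land}
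We have $Q_\psi\dot z^\psi=0$, and $Q_\psi\succeq cI$ on the orthogonal complement of $\dot z^\psi$. For all $\psi$ and $|z-z^\psi|\le3\rho$,
\begin{equation}\label{eq:C2}
|\nabla U(z^\psi)|\le C\rho^2,\qquad\|\nabla^2U(z)-Q_\psi\|\le C\sqrt\rho .
\end{equation}
If $r=\dist(z,\cC)\le3\rho$, then
\begin{equation}\label{eq:quad}
cr^2-C\alpha\le U(z)-\Phi(\bar x)\le Cr^2+C\alpha .
\end{equation}
\end{proposition}
\begin{proof}
Since $\nabla^2\Phi(R_\psi\bar x)=\beta I-\beta^2\avg{S(\theta-\psi)\eta\eta^\top}$, the matrix $\bar Q$ is the average over $\psi$ of these positive semidefinite Hessians. A null vector of $\bar Q$ would therefore be parallel to $R_\psi\Omega\bar x$ for every $\psi$. This is impossible, because $R_\psi\Omega\bar x$ is continuous in $\psi$, has constant nonzero length and has mean zero. So $\bar Q\succ0$, which proves the first claim.

Next,
\[
\nabla U(z^\psi)=\beta z^\psi-\frac\beta N\sum_iP(\theta_i^\mu-\psi)\bb\eta_i,\qquad
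\nabla^2U(z^\psi)=\beta I-\frac{\beta^2}N\sum_iS(\theta_i^\mu-\psi)\bb\eta_i\bb\eta_i^\top .
\]
Their expectations over the charts are $0$ and $Q_\psi$. Expand $P$ and $S$ in Fourier series, and use Proposition~\ref{prop:rm}(a) for $|m|\le m_0$ and \eqref{eq:norm} for the tails. Both deviations are then at most $C\sqrt\alpha=C\rho^2$, uniformly in $\psi$.

For $|z-z^\psi|\le3\rho$, let $I$ be the set of cells with $|\bb\eta_i\cdot(z-z^\psi)|>\sqrt\rho$. By \eqref{eq:norm}, $|I|\le C_1\rho N$ for a constant $C_1$ depending only on the kernel. When $z^\psi$ is replaced by $z$, the coefficient $f''$ changes by at most $C\sqrt\rho$ outside $I$, and by at most $1/4$ on $I$. By \eqref{eq:norm} and Proposition~\ref{prop:rm}(b), the Hessian changes by at most $C\sqrt\rho$. This proves \eqref{eq:C2}.

Finally, each module is a regular grid on the circle, so $U(z^\psi)=\Phi(\bar x)+O(1/n)$. If $z^\psi$ is the point of $\cC$ nearest to $z$, then $z-z^\psi\perp\dot z^\psi$. Taylor's formula gives \eqref{eq:quad}, the linear term $O(\rho^2r)$ being absorbed by Young's inequality.
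\end{proof}

We shall use \emph{tubular coordinates} $(\psi,\zeta)$ near $\cC$: the point $z$ is obtained from $z^0+\zeta$, with $\zeta\perp\dot z^0$, by applying $R_\psi$ to the $\mu$-th block. Then $\Psi(z)=\psi$ and $\dist(z,\cC)=|\zeta|$. The change of variables involves only one block, of fixed dimension $d$. So for $|\zeta|\le3\rho$ its Jacobian lies in $[c,C]$, and its derivatives and those of $\Psi$, up to third order, are bounded by $C$. The level sets of $\Psi$ are orthogonal to $\dot z^\psi$, whence
\begin{equation}\label{eq:gradpsi}
\nabla\Psi(z)=(1+O(\rho))\,\dot z^\psi/|\Omega\bar x|^2 .
\end{equation}

\subsection{Retrieval for exponentially long times}

Restrict the weight \eqref{eq:joint} to $z$ in the tube $\cT=\{\dist(z,\cC)<2\rho\}$ and normalize it. Its marginals are
\[
\hat\pi(z)\propto e^{-NU(z)}\mathbf 1_\cT(z),\qquad\pi(s)\propto e^{-\beta H(s)}\Theta(s),
\]
where $\Theta(s)>0$ is the mass that the Gaussian $\mathcal N(\bb x(s),I/\beta N)$ gives to $\cT$. The restricted law is $\tau$-invariant. In the rest of this section, $\E$ refers to it unless a trajectory is involved.

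\begin{proposition}(Confinement)\label{prop:conf}
Let $\cW^\circ=\{s:\dist(\bb x(s),\cC)\le\rho/2\}$.
\begin{enumerate}
\item[(a)] If $\dist(\bb x(s),\cC)\le3\rho/2$, then $\Theta(s)\ge1-e^{-c\rho^2N}$.
\item[(b)] Both $\pi$ and any cue give $\cW^\circ$ probability at least $1-e^{-c\rho^2N}$.
\item[(c)] On $\cW$, the density of any cue with respect to $\pi$ is at most $e^{C\alpha N}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Y\in\R^{dK}$ be a centred random vector whose unit projections are sub-Gaussian with variance proxy $C/N$. A $\frac12$-net of the sphere shows that $|Y|>\rho/4$ has probability at most $5^{dK}e^{-c\rho^2N}$. As $K\le\rho^4N$, this is at most $e^{-c\rho^2N}$ with a smaller $c$. Applied to the Gaussian noise, this bound gives (a). By Hoeffding's lemma and \eqref{eq:norm}, it also applies to $\bb x(s)-\E[\bb x(s)|z]$ given $z$.

Let $Z=\int_\cT e^{-N(U-\Phi(\bar x))}dz$. In tubular coordinates, \eqref{eq:quad} compares the integrand with Gaussian weights in the $dK-1\le C\alpha N$ variables $\zeta$. These have variance of order $1/N$ per coordinate, so most of their mass lies in $|\zeta|<2\rho$. Hence, for each fixed $\varepsilon_0\in(0,1)$,
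\[
e^{-C\alpha N}\le N^{dK/2}Z\le e^{C\alpha N},\qquad\hat\pi(|\zeta|>\varepsilon_0\rho)\le e^{C\alpha N-c\varepsilon_0^2\rho^2N}.
\]
If $|\zeta|\le\varepsilon_0\rho$, then by \eqref{eq:C2} the conditional mean $\E[\bb x(s)|z]=z-\nabla U(z)/\beta$ is within $C(\varepsilon_0\rho+\rho^2)$ of $\cC$. This is at most $\rho/4$ when $\varepsilon_0$ is a small enough constant. Claim (b) follows, both for $\pi$ and for the cue, which has $\zeta=0$.

By Bayes' formula, the density in (c) is the conditional density of $z$ given $s$, divided by $\hat\pi(z)$, at $z=z^\psi$. It is thus at most $(\beta N/2\pi)^{dK/2}\,\Theta(s)^{-1}Z\,e^{N(U(z^\psi)-\Phi(\bar x))}\le e^{C\alpha N}$.
\end{proof}

Let $s^i$ be $s$ with cell $i$ flipped, and let $s_{-i}$ denote the other cells. Write $\pi(s_i=1|s_{-i})=\sigma(\phi_i(s))$ and put $y_i(s)=\beta(\tilde Js)_i$. Neither $\phi_i$ nor $y_i$ depends on $s_i$.

\begin{definition}(Auxiliary chain)
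The auxiliary chain with input $\epsilon$ updates each cell at rate one, setting $s_i=1$ with probability $\sigma(\phi_i+\epsilon y_i)$.
\end{definition}

A flip moves $\bb x$ by $O(N^{-1/2})$. So Proposition~\ref{prop:conf}(a) gives, on $\cW$,
\begin{equation}\label{eq:phi}
\phi_i=\beta\big(\bb\eta_i\cdot\bb x(s)-h-J_{ii}(s_i-\tfrac12)\big)+O(e^{-c\rho^2N}).
\end{equation}
The main term is the argument of $\sigma$ in the true dynamics without input. Hence, for any input, the two chains can be coupled so that they separate at rate at most $CNe^{-c\rho^2N}$ while in $\cW$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Without input, every update of the auxiliary chain preserves $\pi$. Started from $\pi$, the chain therefore visits $\cW^c$ before time $t$ with probability at most $(1+Nt)e^{-c\rho^2N}$. By Proposition~\ref{prop:conf}(b,c) and the coupling, the same probability for the true dynamics started from a cue is at most $C(1+Nt)e^{C\alpha N-c\rho^2N}$. Since $\rho^2=\sqrt\alpha$, the claim follows.
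\end{proof}

\subsection{Fast relaxation modulo the symmetry}

Without input, the auxiliary chain flips cell $i$ at rate $c_i=\sigma((1-2s_i)\phi_i)\le1$ and is reversible for $\pi$. With $\nabla_iF(s)=F(s^i)-F(s)$, its generator and Dirichlet form are
\[
LF=\sum_ic_i\nabla_iF,\qquad\cE(F,G)=\frac12\E\sum_ic_i\nabla_iF\,\nabla_iG=\sum_i\E\Cov(F,G|s_{-i}).
\]
We write $\cE(F)=\cE(F,\bar F)$, $\|F\|^2=\E|F|^2$ and $\Ent F=\E[F\ln F]-\E F\ln\E F$.

\begin{proposition}(Entropy inequality)\label{prop:lsi}
Every positive invariant function satisfies $\Ent F\le C\,\cE(F,\ln F)$, and every invariant function satisfies $\Var F\le C\,\cE(F)$.
\end{proposition}
\begin{proof}
We use two standard facts \cite{BL,BGL}. A probability density $e^{-W}$ on a convex set, with $\nabla^2W\succeq AI$ and $A>0$, satisfies $\Ent G\le(2A)^{-1}\E[|\nabla G|^2/G]$ (Bakry-\'Emery). If the density is multiplied by a factor lying between two positive constants and renormalized, the constant in this inequality changes by a bounded factor (Holley-Stroock).

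\emph{Chart cells.} The images of the sector $\{0\le\psi<2\pi/n,\ |\zeta|<2\rho\}$ under the powers of $\tau$ partition $\cT$. So invariant functions have the same law under $\hat\pi$ and under $\hat\pi$ conditioned on the sector.

In the coordinates $(\psi,\zeta)$ the sector is convex. By Proposition~\ref{prop:land}, the Hessian of $U$ in these coordinates has norm at most $C$, and its $\zeta\zeta$ block is at least $cI$. Therefore $U+C_2\psi^2$ has Hessian at least $(c/2)I$ for a suitable constant $C_2$. The density on the sector is proportional to $e^{-N(U+C_2\psi^2)}$ times the Jacobian times $e^{C_2N\psi^2}$. The last two factors lie between positive constants, because $N\psi^2\le4\pi^2N/n^2\le4\pi^2$. Thus every smooth positive invariant $G(z)$ satisfies
\begin{equation}\label{eq:lsiz}
\Ent G\le\frac CN\,\E\big[|\nabla G|^2/G\big].
\end{equation}

\emph{Place cells.} Given a positive invariant $F(s)$, the function $G(z)=\E[F|z]$ is invariant, and $\Ent F=\E\Ent(F|z)+\Ent G$. Fix $z$, and let $\Delta_i$ be the change in the mean of $s_i$ when the product law of $s$ given $z$ is tilted by $F/G$. Then $\nabla G=\beta G\sum_i\Delta_i\bb\eta_i$.

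The tilted law has relative entropy $\Ent(F|z)/G$. Relative entropy with respect to a product measure dominates the sum of those of the marginals, so Pinsker's inequality gives $2\sum_i\Delta_i^2\le\Ent(F|z)/G$. By \eqref{eq:norm}, $|\nabla G|^2/G\le CN\Ent(F|z)$. With \eqref{eq:lsiz} we obtain
\[
\Ent F\le C\,\E\Ent(F|z)\le C\sum_i\E\Ent(F|z,s_{-i})\le C\sum_i\E\Ent(F|s_{-i})\le C\,\cE(F,\ln F).
\]
The second inequality is tensorization of entropy for a product measure, and the last two follow from Jensen's inequality. Expanding around $F=1$ gives the variance bound.
\end{proof}

\subsection{Diffusion coefficient and gain}

If $s$ and $s^i$ both lie in $\cW$, let $\omega_i(s)$ be the change of $\Psi(\bb x)$ from $s$ to $s^i$, taken in $(-\pi,\pi]$. Otherwise let $\omega_i(s)=0$. Then $|\omega_i|\le C/N$ and $\omega_i(s^i)=-\omega_i(s)$. Let $X_t$ be the sum of the $\omega_i$ over the flips of the auxiliary chain up to time $t$. As long as the chain stays in $\cW$, this is the displacement of the bump.

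The local drift $V=\sum_ic_i\omega_i$ is invariant, and reversibility gives
\begin{equation}\label{eq:ibp}
\E[VF]=-\frac12\E\sum_ic_i\omega_i\nabla_iF .
\end{equation}
In particular $\E V=0$. Let $\chi$ be the unique centred solution of $-L\chi=V$; it is invariant by uniqueness. With $e_i=(1-2s_i)(1-c_i)y_i/N$, we define
\begin{equation}\label{eq:Dg}
D_\mu=\frac N2\E\sum_ic_i\omega_i^2-N\cE(\chi),\qquad g_\mu=N\,\E\sum_ic_ie_i(\omega_i+\nabla_i\chi).
\end{equation}
Note that $y_i=\beta\bb\eta_i\cdot\Omega\bb x(s)$, with $\Omega$ acting on each block. By \eqref{eq:norm}, at every configuration,
\begin{equation}\label{eq:y}
\sum_iy_i^2\le CN,\qquad\sum_ie_i^2\le C/N .
\end{equation}

\begin{proposition}(Transport coefficients)\label{prop:coef}
We have $\|\chi\|^2+\cE(\chi)\le C\rho/N$. Moreover $|D_\mu-D_0|\le C\rho$ and $|g_\mu-1|\le C\sqrt\rho$.
\end{proposition}
\begin{proof}
Apart from $\chi$, all functions below are bounded by a power of $N$. By Proposition~\ref{prop:conf}(b), the complement of $\cW^\circ$ contributes an exponentially small amount to their averages. On $\cW^\circ$,
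\begin{equation}\label{eq:omega}
\omega_i=\frac{1-2s_i}N\,\nabla\Psi(\bb x)\cdot\bb\eta_i+O(N^{-2}),
\end{equation}
where $\nabla\Psi\cdot\bb\eta_i=O(1)$ because $\Psi$ depends on one block only. Since $(1-2s_i)c_i=\sigma(\phi_i)-s_i$, \eqref{eq:phi} gives $V(s)=V_0(\bb x(s),s)+O(1/N)$ on $\cW^\circ$, with
\[
V_0(z,s)=\nabla\Psi(z)\cdot\Big[\frac1N\sum_i\bb\eta_i\,f'\big(\beta\bb\eta_i\cdot z-\beta J_{ii}(s_i-\tfrac12)\big)-z\Big].
\]
Without the terms $J_{ii}$, this function would be $-\nabla\Psi\cdot\nabla U/\beta$, whose gradient is $-(\nabla^2\Psi\,\nabla U+\nabla^2U\,\nabla\Psi)/\beta$. On $\cT$ that gradient is $O(\sqrt\rho)$, by \eqref{eq:C2}, \eqref{eq:gradpsi} and $Q_\psi\dot z^\psi=0$. By \eqref{eq:norm}, the terms $J_{ii}=O(\alpha)$ change it by $O(\alpha)$, and $\|\nabla_z^2V_0\|\le C$. Flipping $s_i$ at fixed $z$ changes $V_0$ by $O(\alpha/N)$.

A flip moves $\bb x$ by $\pm\bb\eta_i/N$, whose squared length is $O(\alpha/N)$. So the invariant function $F(s)=V_0(\bb x(s),s)\mathbf 1_\cW(s)$ satisfies, on $\cW^\circ$,
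\[
|\nabla_iF|\le\frac{|\nabla_zV_0\cdot\bb\eta_i|+C\alpha}N,\qquad\sum_i(\nabla_iF)^2\le\frac{C\rho}N .
\]
Proposition~\ref{prop:lsi} gives $\Var F\le C\rho/N$, and hence $\|V\|^2=\Var V\le C\rho/N$. It also gives $\cE(\chi)=\E[V\chi]\le C\|V\|\,\cE(\chi)^{1/2}$ and $\|\chi\|^2\le C\cE(\chi)$. This proves the first claim. By \eqref{eq:y} and Cauchy-Schwarz, the terms containing $\chi$ in \eqref{eq:Dg} are $O(\rho)$ and $O(\sqrt\rho)$ respectively.

For the other terms, observe that $\omega_i^2$ does not depend on $s_i$, that $\E[c_i|s_{-i}]=2\sigma'(\phi_i)$, and that $c_i(1-c_i)=\sigma'(\phi_i)$. With \eqref{eq:omega},
\[
D_\mu=\E\frac1N\sum_i\sigma'(\phi_i)(\nabla\Psi\cdot\bb\eta_i)^2+O(\rho),\qquad
g_\mu=\E\frac1N\sum_i\sigma'(\phi_i)\,y_i\,(\nabla\Psi\cdot\bb\eta_i)+O(\sqrt\rho).
\]
Let $s\in\cW^\circ$ and $\psi=\Psi(\bb x(s))$. By \eqref{eq:norm} and \eqref{eq:phi}, we may replace $\sigma'(\phi_i)$ by $S(\theta_i^\mu-\psi)$ and $y_i$ by $\beta\bb\eta_i\cdot\dot z^\psi$, with errors whose mean square over the cells is $O(\rho^2)$. The identity $\nabla^2\Phi(\bar x)\Omega\bar x=0$ gives
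\[
\frac\beta N\sum_iS(\theta_i^\mu-\psi)(\bb\eta_i\cdot\dot z^\psi)^2=|\Omega\bar x|^2+O(1/n).
\]
By \eqref{eq:gradpsi}, the two averages over the cells are therefore $D_0+O(\rho)$ and $1+O(\rho)$.
\end{proof}

\subsection{The Brownian limit}

\begin{proposition}(Motion from equilibrium)\label{prop:bm}
Start the auxiliary chain from $\pi$, with input $v(t)/N$ at time $Nt$. With probability tending to one it stays in $\cW$ up to time $NT$. The Prokhorov distance between the law of $(X_{Nt})_{t\le T}$ and that of the second process in \eqref{eq:limit} tends to zero. Both statements are uniform over $\mathcal G_N$ and $\mu$.
\end{proposition}
\begin{proof}
Let $\kappa$ be a real step function on $[0,T]$. In this proof constants may also depend on $T$, $v$ and $\kappa$. Write the driven flip rates as $c_i(1+p_i)$. The first two derivatives of $\ln\sigma$ are bounded and $|y_i|/N\le CN^{-1/2}$, so $p_i=ve_i+O(y_i^2/N^2)$. By \eqref{eq:y},
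\begin{equation}\label{eq:p}
\sum_ip_i^2\le C/N,\qquad\sum_i(p_i-ve_i)^2\le C/N^2 .
\end{equation}

\emph{Step 1: the tilted generator.} The function
\[
u_t(s)=\frac1{\pi(s)}\,\E\Big[\exp\Big(\ii\int_0^t\kappa(r/N)\,dX_r\Big);\ s_t=s\Big]
\]
is invariant, and $u_0=1$. For every $G$ and almost every $t$, $\frac d{dt}\E[u_tG]=\E[u_t\cL G]$, where
\[
\cL G(s)=\sum_ic_i(1+p_i)\big(e^{\ii\kappa\omega_i}G(s^i)-G(s)\big),
\]
with $\kappa$ and $v$ evaluated at $t/N$. Put $q_i=(1+p_i)(e^{\ii\kappa\omega_i}-1)$, so that $\sum_i|q_i-\ii\kappa\omega_i|^2\le CN^{-3}$. Expanding $\sum_ic_iq_i$ with \eqref{eq:p}, we get
\begin{align}
\cL G&=LG+(\ii\kappa V+q)G+\sum_ic_i(p_i+q_i)\nabla_iG,\label{eq:cL}\\
q&=\ii\kappa v\sum_ic_ie_i\omega_i-\frac{\kappa^2}2\sum_ic_i\omega_i^2+O(N^{-3/2}).\nonumber
\end{align}
In particular $|q|\le C/N$ everywhere. Cauchy-Schwarz gives the first bound below. The second follows in the same way from \eqref{eq:ibp}, the discrete product rule and reversibility.
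\begin{equation}\label{eq:forms}
\begin{aligned}
\Big|\E\Big[F\sum_ic_i(p_i+q_i)\nabla_iG\Big]\Big|&\le CN^{-1/2}\|F\|\,\cE(G)^{1/2},\\
|\E[VFG]|&\le CN^{-1/2}\big(\|F\|\,\cE(G)^{1/2}+\|G\|\,\cE(F)^{1/2}\big).
\end{aligned}
\end{equation}
Consequently $\frac d{dt}\|u_t\|^2=2\operatorname{Re}\E[u_t\cL\bar u_t]\le-\cE(u_t)+C\|u_t\|^2/N$. By Gronwall's lemma,
\begin{equation}\label{eq:energy}
\sup_{t\le NT}\|u_t\|\le C,\qquad\int_0^{NT}\cE(u_t)\,dt\le C,\qquad\int_0^{NT}\cE(u_t)^{1/2}dt\le C\sqrt N .
\end{equation}

\emph{Step 2: finite-dimensional distributions.} On an interval where $\kappa$ is constant, take $G=1+\ii\kappa\chi$. Since $L\chi=-V$, \eqref{eq:cL} becomes
\[
\cL G=q-\kappa^2V\chi+\ii\kappa q\chi+\ii\kappa\sum_ic_i(p_i+q_i)\nabla_i\chi .
\]
We have $\E[V\chi]=\cE(\chi)$ and, by \eqref{eq:ibp}, $\E\sum_ic_i\omega_i\nabla_i\chi=-2\cE(\chi)$. With \eqref{eq:Dg}, \eqref{eq:p} and Proposition~\ref{prop:coef}, this yields
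\[
\E[\cL G]=\frac1N\big(\ii\kappa g_\mu v-\kappa^2D_\mu\big)+O(N^{-3/2}).
\]
If $F$ is centred and invariant, then \eqref{eq:forms} and Propositions~\ref{prop:lsi} and \ref{prop:coef} give $|\E[F\cL G]|\le C\cE(F)^{1/2}/N$.

Let $\varphi(t)=\E[u_{Nt}]$. Split $u_t$ into its mean and its centred part in $\E[u_t\cL G]$, and integrate in time with \eqref{eq:energy}. At the ends of each interval, $\E[u_tG]=\E[u_t]+O(N^{-1/2})$. We obtain
\[
\varphi(t)=1+\int_0^t\varphi(r)\big(\ii\kappa(r)g_\mu v(r)-\kappa(r)^2D_\mu\big)dr+O(N^{-1/2}).
\]
By Gronwall's lemma, $\varphi(T)=\exp\int_0^T(\ii\kappa g_\mu v-\kappa^2D_\mu)\,dr+O(N^{-1/2})$. As $\kappa$ varies, these are the characteristic functions of the finite-dimensional distributions.

\emph{Step 3: tightness.} Suppose first that $v=0$. Then $\mathsf M_t=X_t-\int_0^tV(s_r)dr$ is a martingale whose jumps are at most $C/N$ and whose predictable quadratic variation grows at rate at most $C/N$. So $(\mathsf M_{Nt})_{t\le T}$ is tight with continuous limit points \cite[Ch.~VI]{JS}. By reversibility, the same holds for the martingale $\hat{\mathsf M}$ built from the trajectory reversed on $[0,NT]$. Time reversal changes the sign of the increments of $X$ and preserves the integral of $V$. Hence, as in \cite{LZ},
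\[
2X_t=\mathsf M_t-(\hat{\mathsf M}_{NT}-\hat{\mathsf M}_{NT-t})
\]
outside the jump times. So $(X_{Nt})_{t\le T}$ is tight with continuous limit points. Also, the chain visits $\cW^c$ with probability at most $(1+N^2T)e^{-c\rho^2N}$.

For general $v$, the relative entropy of the driven path law $\mathbb P^v$ with respect to $\mathbb P^0$ is the $\mathbb P^v$-mean of $\int_0^{NT}\sum_ic_i[(1+p_i)\ln(1+p_i)-p_i]\,dt$. By \eqref{eq:p} it is at most $C$. The entropy inequality then gives $\mathbb P^v(A)\le C/\ln(1+1/\mathbb P^0(A))$ for every event $A$, which transfers both tightness and confinement. All bounds are uniform and $D_\mu,g_\mu$ are bounded, so the claim follows by passing to subsequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Start the auxiliary chain from the cue conditioned on $\cW$, which differs from the cue by $o(1)$ in total variation. Average this initial law over the powers of $\tau$. By symmetry, this changes neither the law of $X$ nor that of the exit time from $\cW$. By Proposition~\ref{prop:conf}, the averaged law has an invariant density with respect to $\pi$, bounded by $e^{CN}$.

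By Proposition~\ref{prop:lsi}, its relative entropy at time $t_0=(\ln N)^2$ is at most $CNe^{-ct_0}=o(1)$. Pinsker's inequality allows us to replace the law at time $t_0$ by $\pi$, and Proposition~\ref{prop:bm} applies from then on. Together with the proof of (i), it shows that the auxiliary chain stays in $\cW$ up to time $t_0+NT$ with probability tending to one. By the coupling, it then coincides with the true dynamics with probability tending to one. The bounds on $D_\mu$ and $g_\mu$ are those of Proposition~\ref{prop:coef}.
\end{proof}

\begin{remark}
We have not estimated the displacement during the transient $[0,t_0]$. By symmetry, its law is the same for all cues in $\psi+(2\pi/n)\Z$. No transient is needed if the network starts from the Gibbs measure conditioned on $\cW$ and on a position in any half-open arc of length $2\pi/n$. Indeed, the average of that law over the powers of $\tau$ is the Gibbs measure conditioned on $\cW$, which is within $o(1)$ of $\pi$.
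\end{remark}

\section{From many modules to a single ring}\label{sec:nogo}

The classical way to obtain a continuous attractor is to make the network translation invariant, which corresponds to $M=1$. We now show that a bounded number of modules is not enough, whatever the learning rule. The statement concerns the mean-field energy per cell of a vector of firing rates $m\in[0,1]^N$,
\[
\mathcal F(m)=-\frac1{2N}\,m\cdot Jm+\frac1N\sum_i\Big(hm_i+\frac{m_i\ln m_i+(1-m_i)\ln(1-m_i)}\beta\Big).
\]

\begin{definition}(Protected chart)
Let $P$ be a continuous profile with values in $[0,1]$. A chart $\theta$ is $\varepsilon$-protected if every continuous path from the bump $m_i=P(\theta_i)$ to a state with $|N^{-1}\sum_i\eta(\theta_i)m_i|\le\varepsilon$ raises $\mathcal F$, at some point, more than $\varepsilon$ above its initial value.
\end{definition}

\begin{remark}
In the setting of Theorem~\ref{thm:main}, $\|J\|\le C$ and all the charts are $\varepsilon$-protected for an $\varepsilon>0$ independent of $N$. Indeed, Legendre duality gives $\beta\mathcal F(m)\ge U(\bb x(m))$ for every $m$. The bump has $\beta\mathcal F\le U(z^0)$ and $\bb x=z^0+O(\rho^2)$. A path that loses the overlap must cross $\dist(\bb x,\cC)=\rho$, where \eqref{eq:quad} gives $U\ge U(z^0)+c\rho^2$.
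\end{remark}

\begin{theorem}\label{thm:nogo}
Fix $\mathcal K$, $M$, $P$, $h$, $\beta\in(0,\infty]$ and $C_0,\varepsilon>0$, and let $n\to\infty$ along primes. Let $J$ be any real symmetric matrix that commutes with $\tau$ and has $\|J\|\le C_0$. Consider a family of $\varepsilon$-protected charts of the form \eqref{eq:charts}, with arbitrary offsets and multipliers, which are distinct in the sense that $|N^{-1}\sum_ie^{\ii(\theta_i^\mu-\theta_i^\nu)}|\le1/2$ for $\mu\ne\nu$. Then the family has $o(N)$ members, uniformly in $J$.
\end{theorem}
\begin{proof}
Charts with the same multiplier give separated unit vectors $M^{-1/2}(e^{\ii b_a^\mu})_a\in\mathbb C^M$, so their number is bounded in terms of $M$. It suffices to show that only $o(n)$ multipliers carry a protected chart. Let $\delta>0$ be small in terms of $\varepsilon$ and $C_0$.

\emph{Step 1: a path that dissolves the bump.} Given a chart with multiplier $k$ and some $q\in\Z_n$, put
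\[
m^t_{a,j}=F_t(\theta_{a,j},2\pi qj/n),\qquad F_t(\theta,\phi)=P(\theta+t\cos\phi).
\]
The Fourier coefficients of $F_t$ are $\hat P_\ell A_r(\ell t)$, where $A_r(t)$ are those of $\phi\mapsto e^{\ii t\cos\phi}$. They satisfy $\sum_r|A_r|^2=1$ and $A_r(0)=\mathbf 1_{r=0}$, and the Bessel function $A_0$ vanishes at infinity. So we can choose $t_*$ such that the mean of $\eta(\theta)F_{t_*}$ on the torus has length at most $\delta$. By compactness, we can then choose $R$ such that the truncation $F_t^R$ to $|\ell|,|r|\le R$ is within $\delta$ of $F_t$ in $L^2$, for all $t\in[0,t_*]$.

Given $R'\ge2R$, call $(k,q)$ \emph{generic} if $\ell k+rq\ne0$ in $\Z_n$ whenever $0<\max(|\ell|,|r|)\le R'$. For such pairs, averaging over $j$ integrates trigonometric polynomials of degree at most $R'$ in each variable exactly. The functions $\eta F_t$ and $|F_t-F_t^R|^2$, and the single-cell term of $\mathcal F$ evaluated at $F_t$, form a compact family of continuous functions on the torus. We fix $R'$ so large that, for generic pairs, their averages over the cells are within $\delta^2$ of their means on the torus. Then $m^{t_*}$ has overlap at most $2\delta$ with the chart. Also, the single-cell part of $\mathcal F(m^t)$ varies by at most $2\delta^2$, because its mean on the torus does not depend on $t$.

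Since $J$ commutes with $\tau$, it acts on vectors of frequency $k$ in the variable $j$ as a Hermitian $M\times M$ matrix $\hat J(k)$ of norm at most $C_0$. For generic pairs, the frequencies $\ell k+rq$ with $|\ell|,|r|\le R$ are distinct. With $w_\ell=M^{-1/2}(e^{\ii\ell b_a})_a$, it follows that
\[
\frac1N\,m^t\cdot Jm^t=\sum_{|\ell|,|r|\le R}|\hat P_\ell|^2|A_r(\ell t)|^2\,w_\ell^*\hat J(\ell k+rq)w_\ell+O(\delta),
\]
where the implied constant depends only on $C_0$. Suppose in addition that
\begin{equation}\label{eq:res}
\|\hat J(\ell k+rq)-\hat J(\ell k)\|\le\delta\qquad\text{for }0<|\ell|\le R,\ |r|\le R .
\end{equation}
Then the last sum equals $\sum_{|\ell|\le R}|\hat P_\ell|^2w_\ell^*\hat J(\ell k)w_\ell+O(\delta)$ for all $t\le t_*$. So $\mathcal F$ varies by $O(\delta)$ along the path, whatever the offsets, and no chart with multiplier $k$ is $\varepsilon$-protected.

\emph{Step 2: almost every multiplier has such a path.} Partition the set of possible tuples $(\hat J(\ell k))_{0<|\ell|\le R}$ into finitely many cells of diameter at most $\delta$, and colour each $k$ by its cell. The number of colours does not depend on $n$ or $J$. If a positive fraction of the multipliers carried protected charts along a sequence of primes, then so would a monochromatic set $\mathcal S\subset\Z_n$ of density bounded below.

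Szemer\'edi's theorem, in its counting form \cite{Sz,TV}, states that a subset of $\Z_n$ of density bounded below contains at least $c'n^2$ arithmetic progressions of any given length, where $c'>0$ depends only on the density and the length. So for at least $c'n^2$ pairs $(k,p)$ we have $k+r'p\in\mathcal S$ for all $|r'|\le R\cdot R!$. Put $q=R!\,p$. Then $\ell k+rq=\ell\,(k+(rR!/\ell)p)$, and the number in parentheses has the same colour as $k$. Hence \eqref{eq:res} holds. Only $O(n)$ pairs $(k,q)$ are not generic, so Step 1 applies to some $k\in\mathcal S$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}

The roughness of multi-chart attractors depends on how the charts are drawn, and is not forced by the Hebb rule or by an extensive load. Under modular remapping the crosstalk is still present, but it repeats itself with period $2\pi/n$ along every chart. When $n\ge\sqrt N$, this period is too short for it to build more than a bounded barrier. At small extensive load, every chart then diffuses and integrates velocity nearly as if it were stored alone. At the other extreme, when the number of modules is bounded, arithmetic progressions among the multipliers open nearly flat paths out of all but $o(N)$ charts.

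Several questions remain. Our $\alpha_0$ depends on the noise level and is not optimized, and we have not treated an additional global inhibition ($\lambda\neq1$ in \cite{CTAB}). The condition $n\ge\sqrt N$ is needed only in Proposition~\ref{prop:lsi}. We expect much smaller modules to suffice, and proving this would also open the way to two-dimensional arenas, which the present argument does not reach. Finally, the symmetry we use is exact, as it is in the classical ring model. We do not claim that the hippocampus realizes it, but the remapping statistics of a small random sample of cells could not rule it out.

\appendix
\section{Crosstalk estimates via Fourier decomposition}\label{app}

Here we prove Proposition~\ref{prop:rm}. The assumption on $n$ reads $M\le n\le M^{3/2}$. Call \emph{class $k$} the set of charts with multiplier $k$. Its size is binomial with mean at most $\alpha M(1+o(1))$. So, outside an event of probability $ne^{-c\alpha M}$, all classes have at most $2\alpha M$ members. We condition on multipliers with this property.

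The coordinates of $\eta(\theta)$ are fixed linear combinations of the functions $e^{\ii\ell\theta}$ with $\ell\in\pm\Lambda$. By the triangle inequality, we may treat these harmonics one at a time. For Bernstein's inequality, nets and the Sudakov-Fernique comparison we refer to \cite{Ver}.

\begin{proof}[Proof of (a)]
Entries involving only chart $\mu$ equal their expectations for large $n$, because $\sum_ie^{\ii m\theta_i^\mu}=0$ for $0<|m|<n$. For $\ell,\ell'\in\pm\Lambda$ and $\nu,\nu'\ne\mu$, summing over $j$ gives
\[
\frac1N\sum_ie^{\ii(m\theta_i^\mu-\ell\theta_i^\nu+\ell'\theta_i^{\nu'})}
=\mathbf 1\{\ell k_\nu=mk_\mu+\ell'k_{\nu'}\text{ in }\Z_n\}\ \frac1M\sum_ae^{\ii(mb_a^\mu-\ell b_a^\nu+\ell'b_a^{\nu'})}.
\]
The mean over the offsets is $\mathbf 1\{m=0,\ \ell=\ell',\ \nu=\nu'\}$, whatever the multipliers. Since $\ell$ and $\ell'$ are invertible modulo $n$, the indicator pairs each class of rows with at most one class of columns, and conversely. So the norm of the centred matrix is the largest norm of at most $n$ blocks, each with at most $2\alpha M$ rows and columns.

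Test a block against two fixed unit vectors. The result is a centred average of $M$ independent terms. Before centring, each term is a phase times a product of two sub-Gaussian variables of bounded sub-Gaussian norm, so it is sub-exponential. Bernstein's inequality and two $\frac14$-nets show that the block has norm larger than $t$ with probability at most $C\,9^{8\alpha M}e^{-cM\min(t,t^2)}$. For $t$ a large multiple of $\sqrt\alpha$, this is at most $Ce^{-\alpha M}$.

The vector $(N^{-1}\sum_ie^{\ii(m\theta_i^\mu-\ell\theta_i^\nu)})_{\nu\ne\mu}$ is centred and supported on at most one class, and the same argument applies to it. Taking $|m|\le m_0+\max\Lambda$, this also covers the rows and columns of the matrix that belong to chart $\mu$. A union bound over the $O(Kn)$ cases completes the proof.
\end{proof}

Part (b) is a one-sided restricted-isometry estimate for a matrix that is block diagonal in the Fourier basis. General results for such matrices \cite{EYRW} lose logarithmic factors, which we cannot afford for sets of size $\delta N$.

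\begin{proof}[Proof of (b)]
The pair $(\ell b,\ell k)$ has the same law as $(b,k)$, so we may take $\ell=1$. We must bound $|v^*\Xi u|$ by $C(\delta^{1/4}+\sqrt\alpha)$, where $\Xi=N^{-1/2}(e^{\ii\theta_i^\nu})_{i,\nu}$. Here $u\in\mathbb C^K$ and $v\in\mathbb C^N$ are unit vectors, and $v$ has at most $\delta N$ nonzero entries.

Let $u_k$ be the restriction of $u$ to class $k$, and let $Z_k=(e^{\ii b_a^\nu})_{a,\nu}$ with $\nu$ in that class. Put $\hat v_k(a)=n^{-1/2}\sum_je^{-2\pi\ii kj/n}v_{a,j}$. Then $\sum_k|\hat v_k|^2=1$ and $v^*\Xi u=M^{-1/2}\sum_k\hat v_k^*Z_ku_k$. For $w\in\R^n$ define
\[
\Gamma(w)=M^{-1/2}\sup\Big\{\operatorname{Re}\sum_k\hat v_k^*Z_ku_k:\ |u_k|\le|w_k|\text{ for all }k,\ v\text{ as above}\Big\}.
\]
This is a seminorm in $w$, and we need its supremum on the unit ball.

\emph{The mean for fixed $w$.} The function $\Gamma(w)$ is convex and homogeneous in the entries of the $Z_k$. A complex Gaussian is a uniform phase times an independent modulus. So by Jensen's inequality we may, at the cost of a constant, give these entries independent standard normal real and imaginary parts. We compare the resulting Gaussian process with
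\[
Y_{u,v}=\operatorname{Re}\sum_k\big(|w_k|\,\xi_k^*\hat v_k+|\hat v_k|\,\tilde\xi_k^*u_k\big),
\]
where $\xi_k,\tilde\xi_k$ are independent Gaussian vectors of the same kind.

For two pairs $(u,v)$ and $(u',v')$, put $A_k=|w_k||\hat v_k-\hat v_k'|$ and $B_k=\big||\hat v_k|u_k-|\hat v_k'|u_k'\big|$. In Hilbert-Schmidt norm,
\[
\|\hat v_ku_k^*-\hat v_k'(u_k')^*\|\le A_k+|\hat v_k'||u_k-u_k'|\le2A_k+B_k\le\sqrt5\,(A_k^2+B_k^2)^{1/2}.
\]
So the increments of our process are dominated in $L^2$ by those of $\sqrt5\,Y$. The Sudakov-Fernique inequality gives $\E\Gamma(w)\le CM^{-1/2}\,\E\sup Y$.

The first part of $Y$ equals $\operatorname{Re}\upsilon^*v$, where each coordinate of $\upsilon\in\mathbb C^N$ is a complex Gaussian with $\E|\upsilon_i|^2=2|w|^2/n$. By H\"older's inequality it is at most $(\delta N)^{1/4}\|\upsilon\|_4$, whose mean is at most $C\delta^{1/4}\sqrt M|w|$. The second part is at most $(\sum_kw_k^2|\tilde\xi_k|^2)^{1/2}$, whose mean is at most $2\sqrt{\alpha M}|w|$. Thus
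\[
\E\Gamma(w)\le C(\delta^{1/4}+\sqrt\alpha)|w| .
\]

\emph{Uniformity in $w$.} Talagrand's inequality states that a convex $1$-Lipschitz function of independent complex variables of modulus at most one exceeds its mean by $t$ with probability at most $Ce^{-ct^2}$ \cite[Sec.~2.1]{Tao}. As a function of the entries, $\Gamma(w)$ has Lipschitz constant at most $\|w\|_\infty/\sqrt M$. Hence
\begin{equation}\label{eq:tal}
\mathbb P\big(\Gamma(w)>\E\Gamma(w)+\sqrt\alpha\big)\le C\exp(-c\alpha M/\|w\|_\infty^2).
\end{equation}
Split a unit vector $w$ into its $\lceil\sqrt n\rceil$ largest entries and the rest. The first part lies in one of at most $n^{\lceil\sqrt n\rceil}$ unit balls of dimension $\lceil\sqrt n\rceil$. The second lies in the convex body $\{|w|\le1,\ \|w\|_\infty\le n^{-1/4}\}$.

A symmetric convex body of dimension $r$ contains a $\frac12$-net, for its own norm, of at most $5^r$ points. The supremum of a seminorm on the body is at most twice its maximum on the net. By \eqref{eq:tal}, the probability of a deviation at some point of these nets is at most
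\[
C(5n)^{\lceil\sqrt n\rceil}e^{-c\alpha M}+C\,5^ne^{-c\alpha M\sqrt n},
\]
which tends to zero because $\sqrt n\le M^{3/4}$. Outside this event, $\sup_{|w|\le1}\Gamma(w)\le C(\delta^{1/4}+\sqrt\alpha)$. Squaring gives (b).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{OKeefe} J. O'Keefe, J. Dostrovsky, The hippocampus as a spatial map, \emph{Brain Res.} 34 (1971).
\bibitem{SM} A. Samsonovich, B. L. McNaughton, Path integration and cognitive mapping in a continuous attractor neural network model, \emph{J. Neurosci.} 17 (1997).
\bibitem{BT} F. P. Battaglia, A. Treves, Attractor neural networks storing multiple space representations: a model for hippocampal place fields, \emph{Phys. Rev. E} 58, 7738 (1998).
\bibitem{CTAB} M. S. Centonze, A. Treves, E. Agliari, A. Barra, Guerra interpolation for place cells, arXiv:2408.13856.
\bibitem{Dense} A. Barra, M. S. Centonze, M. Marra Solazzo, D. Tantari, On the supra-linear storage in dense networks of grid and place cells, arXiv:2511.02441.
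\bibitem{HFN} M. S. Centonze, Hebbian field networks: a theoretical framework for geometric attractors, arXiv:2612.12022.
\bibitem{TS} M. Tsodyks, T. Sejnowski, Associative memory and hippocampal place cells, \emph{Int. J. Neural Syst.} 6 (1995).
\bibitem{MR} R. Monasson, S. Rosay, Crosstalk and transitions between multiple spatial maps in an attractor neural network model of the hippocampus: collective motion of the activity, \emph{Phys. Rev. E} 89, 032803 (2014).
\bibitem{BEN} A. Bovier, A. C. D. van Enter, B. Niederhauser, Stochastic symmetry-breaking in a Gaussian Hopfield model, \emph{J. Stat. Phys.} 95 (1999).
\bibitem{RSW} A. Renart, P. Song, X.-J. Wang, Robust spatial working memory through homeostatic synaptic scaling in heterogeneous cortical networks, \emph{Neuron} 38 (2003).
\bibitem{BM} A. Battista, R. Monasson, Capacity-resolution trade-off in the optimal learning of multiple low-dimensional manifolds by attractor neural networks, \emph{Phys. Rev. Lett.} 124, 048302 (2020).
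\bibitem{AB} H. Agmon, Y. Burak, Simultaneous embedding of multiple attractor manifolds in a recurrent neural network using constrained gradient optimization, \emph{NeurIPS} (2023).
\bibitem{BGP} L. Bertini, G. Giacomin, C. Poquet, Synchronization and random long time dynamics for mean-field plane rotators, \emph{Probab. Theory Relat. Fields} 160 (2014).
\bibitem{AN} Z. Agathe-Nerine, Stability of wandering bumps for Hawkes processes interacting on the circle, arXiv preprint (2023).
\bibitem{CW} J. L. Carter, M. N. Wegman, Universal classes of hash functions, \emph{J. Comput. Syst. Sci.} 18 (1979).
\bibitem{BG} A. Bovier, V. Gayrard, The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution, \emph{Probab. Theory Relat. Fields} 107 (1997).
\bibitem{BB} R. Bauerschmidt, T. Bodineau, A very simple proof of the LSI for high temperature spin systems, \emph{J. Funct. Anal.} 276 (2019).
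\bibitem{KV} C. Kipnis, S. R. S. Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, \emph{Commun. Math. Phys.} 104 (1986).
\bibitem{Zhang} K. Zhang, Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory, \emph{J. Neurosci.} 16 (1996).
\bibitem{BL} S. G. Bobkov, M. Ledoux, From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities, \emph{Geom. Funct. Anal.} 10 (2000).
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer (2014).
\bibitem{JS} J. Jacod, A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer (2003).
\bibitem{LZ} T. J. Lyons, W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, \emph{Ast\'erisque} 157--158 (1988).
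\bibitem{Sz} E. Szemer\'edi, On sets of integers containing no $k$ elements in arithmetic progression, \emph{Acta Arith.} 27 (1975).
\bibitem{TV} T. Tao, V. Vu, \emph{Additive Combinatorics}, Cambridge University Press (2006).
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press (2018).
\bibitem{EYRW} A. Eftekhari, H. L. Yap, C. J. Rozell, M. B. Wakin, The restricted isometry property for random block diagonal matrices, \emph{Appl. Comput. Harmon. Anal.} 38 (2015).
\bibitem{Tao} T. Tao, \emph{Topics in Random Matrix Theory}, American Mathematical Society (2012).
\end{thebibliography}

\end{document}
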